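# Optimal Decay Law of Connection Weights in Covariance Learning

Claude

*Autonomous unpublished manuscript*

**Abstract** An associative memory that learns without end must let its weights decay. We determine the best decay for covariance learning, optimizing its functional form as well as its rate. With $n$ neurons of activity $a$, the largest number of recent items that can all be recalled exactly is asymptotically $n/(12e\,a(1-a)\log n)$. Linear decay at a unique asymptotic rate attains this value, and no decay given by a convex penalty exceeds it under any threshold rule. The value is at least $8/3$ times the estimate of Akaho (1992). We also find the capacity of every such decay law, and the limit distribution of the capacity at the optimum.

## 1 Introduction

The subject of this paper is the number of recent items that an associative memory can hold when its connection weights decay.

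In on-line learning, fast decay erases an item early, while slow decay buries it in the noise of older items. Akaho [1] estimated the best rate of linear decay for exact recall, at any level of sparseness, by a Gaussian approximation. This leaves two questions. The first is the true value of the optimum, since exact recall depends on rare events that the central limit theorem does not control. The second is whether a nonlinear decay, such as subtracting a constant or clipping at a bound, can do better. We answer both, with matching upper and lower bounds.

Section 2 describes the model, and section 3 states the main theorem. Section 4 gives the capacity for other decay laws and thresholds. Section 5 contains the proofs, together with a refinement of the main theorem that includes higher order terms.

## 2 Associative memory model

Without decay, the capacity for exact recall of all unbiased patterns is $n/(4\log n)$ [11]. Sparse coding increases it [2], and fixed and competitive thresholds for sparse models are compared in [6]. Linear decay was studied by the replica method in [12], and for exact recall in [1][10]. Learning within bounds [14] was analyzed by methods of statistical physics in [5][7][9]. Miyata et al. [13] simulated decay proportional to a power of the weight, and found linear decay best among integer powers.

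The pattern components are independent, with
$$s_i(t)=\begin{cases}1-a&\text{with probability } a\quad(\textit{active}),\\ -a&\text{with probability } 1-a\quad(\textit{inactive}).\end{cases}$$
We write $v=a(1-a)$, $L=\log n$ and $d=-\log_n a$. Throughout we assume
$$L^{40}/n\le a\le 1/2. \tag{1}$$
This covers constant activity, and $a=n^{-d}$ for every fixed $0<d<1$.

The weights are trained by
$$w_{ij}(t+1)=w_{ij}(t)-f(w_{ij}(t))+s_i(t)s_j(t),\qquad i\ne j. \tag{2}$$
We call $f$ a *decay law* if it is nondecreasing and 1-Lipschitz, vanishes at $0$, and takes both positive and negative values. It may depend on $n$ in any way. The map $G(w)=w-f(w)$ is also nondecreasing and 1-Lipschitz. Examples are:

- linear decay, $f(w)=\varepsilon w$ with $0<\varepsilon\le1$, which is the model of [1];
- zero-order decay, $f(w)=\operatorname{sgn}(w)\min(|w|,\alpha)$;
- clipping to an interval $[-b,b]$ before each increment;
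- the proximal step $G(w)=\arg\min_y\{U(y)+(w-y)^2/2\}$ of any convex penalty $U$ that is minimal at $0$ and tends to infinity on both sides.

The last example contains the other three.

We consider the stationary weights $w_{ij}$. They are the limit in probability of (2) started from zero in the remote past, and they exist by lemma 1. Let $\boldsymbol s^m$ be the pattern of age $m$, the newest having age $0$. When $\boldsymbol s^m$ is presented, neuron $i$ receives
$$u_i^m=\sum_{j\ne i}w_{ij}s_j^m .$$
Its output is active if $u_i^m\ge h$, where $h$ is a threshold shared by the neurons.

## 3 Memory capacity and optimal decay rate

A pattern is recalled if the output equals the input. As suggested in [1], the threshold can be set by *activity control*. Here this means that the output is made to have as many active components as the input. Then $\boldsymbol s^m$ is recalled exactly when
$$\min_{i\ \text{active}}u_i^m>\max_{i\ \text{inactive}}u_i^m. \tag{3}$$
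If (3) fails, no threshold recalls the pattern, so activity control is the best threshold rule.

The *capacity* $M$ is the largest $m$ such that (3) holds at all ages $0,\dots,m-1$. It is a random variable. We write $o_P(b_n)$ for a quantity whose ratio to $b_n$ tends to zero in probability.

**Theorem 1** *Let*
$$\varepsilon_{\rm opt}=\frac{6e\,a(1-a)\log n}{n},\qquad M_{\rm opt}=\frac1{2\varepsilon_{\rm opt}}=\frac{n}{12e\,a(1-a)\log n}. \tag{4}$$

*(i) For linear decay, $M/M_{\rm opt}\to1$ in probability if and only if $\varepsilon/\varepsilon_{\rm opt}\to1$.*

*(ii) For every sequence of decay laws, $M\le M_{\rm opt}+o_P(M_{\rm opt})$.*

The main theorem of [1] gives the capacity $n/(16e(2+d)a(1-a)\log n)$. The value (4) is larger by the factor $4(2+d)/3$, and its constant does not depend on $d$. For $a=1/2$ it is $n/(3e\log n)$ in place of $n/(8e\log n)$.

The difference has two sources. Equation (21) of [1] sums $(1-\varepsilon)^\mu$ where the variance requires $(1-\varepsilon)^{2\mu}$, which costs a factor $2$. Also, [1] identifies activity control with a threshold midway between the two mean inputs. The midpoint rule fails when one neuron has a large deviation, whereas (3) fails only when two neurons of the same pattern cross. Theorem 3 separates these effects.

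## 4 Some properties of other decay laws and thresholds

To a decay law we attach the stationary diffusion
$$dW=-f(W)\,dt+v\,dB, \tag{5}$$
where $B$ is a standard Brownian motion. Its stationary law $\Pi$ has density proportional to $e^{-2F/v^2}$, where $F(z)=\int_0^zf$. Let $\bar w$ and $V$ be the mean and variance of $\Pi$, and let $\Gamma(t)=\operatorname{Cov}(W(0),W(t))$. Define
$$\kappa(t)=-\frac{2\Gamma'(t)}{v^2},\qquad \sigma^2=nvV,\qquad \rho(t)=\frac{nv\,\kappa(t)}{\sigma}.$$
These will be the forgetting curve, the noise variance and the signal-to-noise ratio. For $12\le\gamma\le24$ put
$$t_\gamma=\inf\{t\ge0:\rho(t)^2\le\gamma L\},\qquad M_\gamma=\frac{n}{\gamma evL}.$$
Thus $M_{12}=M_{\rm opt}$. Linear decay has $V=v^2/(2\varepsilon)$ and $\kappa(t)=e^{-\varepsilon t}$, so that
$$t_\gamma=M_\gamma\,\frac{(1+\log\theta)_+}{\theta},\qquad \theta=2\varepsilon M_\gamma. \tag{6}$$

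**Theorem 2** *For every sequence of decay laws, $t_\gamma\le M_\gamma$ and*
$$M=t_{12}+o_P(M_{\rm opt}).$$
*If $t_{12}/M_{\rm opt}\to1$, then $(W(0)-\bar w)/(v\sqrt{M_{\rm opt}})$ is asymptotically standard normal. In particular, $\limsup t_{12}/M_{\rm opt}<1$ for clipping, for zero-order decay, and for the penalty $\alpha|w|^p$ with any fixed $p\ge1$, $p\ne2$, however their parameters are tuned.*

Next we consider two more restrictive threshold rules. Let $M_{\rm com}$ be the largest $m$ such that one common threshold recalls all ages below $m$. For linear decay, let $M_{\rm mid}$ be the capacity when age $m$ is recalled with the midpoint threshold $h_m=nv(1-\varepsilon)^m(\frac12-a)$, as in the calculation of [1].

**Theorem 3** *(i) For every sequence of odd decay laws,*
$$M_{\rm com}=t_\gamma+o_P(M_{\rm opt}),\qquad \gamma=2(\sqrt2+\sqrt{2+d})^2 .$$
*(ii) For linear decay,*
$$M_{\rm mid}=t_\gamma+o_P(M_{\rm opt}),\qquad \gamma=8(2+d).$$
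*In each case the best capacity is asymptotically $M_\gamma$, and linear decay with $\varepsilon=1/(2M_\gamma)$ attains it.*

## 5 Proof of theorems

We first study a single weight and dispose of fast decay. For slow decay we then estimate the signal, the noise, and the extreme values of the noise.

Positive constants $c,C$ may change from line to line and do not depend on $n,a,f$. An event is *negligible* if its probability is at most $Ce^{-cL^2}$. A union of $n^{O(1)}$ negligible events is negligible, and we note that $M_{\rm opt}\le n^2$. By Markov's inequality, a negligible event has negligible conditional probability given any σ-field, outside a negligible event. The upper tail of the standard normal law is denoted by $\Phi$.

We use Zaitsev's theorem [16, Theorem 1.1], in the coupling form given by the Strassen–Dudley theorem.

**(Z)** *Let $S$ be a sum of independent centered vectors in $\mathbb R^k$, each of norm at most $b$. For each $y>0$, $S$ can be coupled with a centered Gaussian vector $Z$ of the same covariance so that $P(|S-Z|>y)\le C_k\exp(-y/(C_kb))$. The constant $C_k$ depends only on $k$.*

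A single weight evolves by $z\mapsto G(z)+x$. The inputs $x$ are i.i.d., with $|x|\le1$, mean $0$ and variance $v^2$. Its scales of size and time are
$$\ell=\min\{z\ge1:\ z\min(f(z),-f(-z))\ge v^2\},\qquad \tau=\ell^2/v^2 .$$

**Lemma 1** *(a) The stationary weight $w$ exists, and $P(|w|>\ell+y)\le2e^{-y/\ell}$ for $y\ge0$.*

*(b) Let $T\ge\tau L^3$. Outside a negligible event, all solutions that start $T$ steps ago in $[-\ell L^2,\ell L^2]$ end within $\ell e^{-L^2}$ of $w$.*

*(c) $\Pi(|z|>y)\le Ce^{-y/\ell}$, so $|\bar w|\le C\ell$ and $V\le C\ell^2$. If $\ell>1$, then $V\ge c\ell^2$ and $\Pi(|f|>L)\le Ce^{-L^2}$.*

*Proof.* Start a solution from zero and consider the last time it was at most $\ell$. Since $f\ge v^2/\ell$ on $[\ell,\infty)$, its present value is at most
$$\ell+\sup_{k\ge0}\sum_{\mu<k}(x_\mu-v^2/\ell),$$
where $x_\mu$ is the input of age $\mu$. We have $Ee^{x/\ell}\le e^{v^2/\ell^2}$. By the maximal inequality for supermartingales, the supremum exceeds $y$ with probability at most $e^{-y/\ell}$. The lower tail is treated in the same way. So the bound in (a) holds for solutions started from zero.

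Let $\Psi_t(z)$ be the solution after $t$ steps from $z$. It is nondecreasing in $z$. We claim that
$$E[\Psi_t(R)-\Psi_t(-R)]\le C\ell\,e^{R/\ell-ct/\tau}. \tag{7}$$
Take $\beta=\beta_0/\ell$ with a small absolute constant $\beta_0\le1/4$, and let $\psi(y)=1/\cosh\beta y$. Put $\tilde\psi(y)=\psi(y)$ for $|y|<\ell$, and $\tilde\psi(y)=\psi(|y|+v^2/\ell)$ otherwise. Then $\tilde\psi\le\psi$ and $\psi(z)\le\tilde\psi(G(z))$. Taylor's formula gives, uniformly in $y$,
$$E\psi(y-x)=\psi(y)\left[1+\tfrac12\beta^2v^2\{2\tanh^2\beta y-1+O(\beta_0)\}\right].$$
If $|\beta y|\le1/2$, the bracket is at most $1-\beta^2v^2/8$. Otherwise the bracket is at most $e^{\beta^2v^2}$, and $|y-x|\ge1/(4\beta)\ge\ell$, which gives $\tilde\psi(y-x)\le\psi(y-x)e^{-\beta^2v^2/(5\beta_0)}$. In both cases
$$E\tilde\psi(y-x)\le e^{-c/\tau}\psi(y).$$

The continuous nondecreasing functions $\phi_t=E\Psi_t$ satisfy $\phi_{t+1}(z)=E\phi_t(G(z)+x)$. Substituting $y=G(z)+x$ in the Stieltjes integral, we get
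$$\int\psi\,d\phi_{t+1}\le\int E\tilde\psi(y-x)\,d\phi_t(y)\le e^{-c/\tau}\int\psi\,d\phi_t .$$
Since $\int\psi\,d\phi_0\le C\ell$ and $\psi\ge e^{-R/\ell}$ on $[-R,R]$, (7) follows.

By (7) and the tail bound, the solutions started from zero at earlier and earlier times are Cauchy in probability. This proves (a). Part (b) follows from (a), from (7) with $R=\ell L^2$, and from Markov's inequality.

For $z\ge0$ and integers $k\ge1$ we have $F(z+k\ell)\ge F(z)+(k-1)v^2$, and similarly on the negative side. This gives the tail bound in (c), and also $\int e^{-F/v^2}\le C\ell$. If $\ell>1$, equality holds in the definition of $\ell$, so $F\le v^2$ on $[0,\ell]$ or on $[-\ell,0]$. The density of $\Pi$ is then at most $(e^2/\ell)e^{-2F/v^2}$, whence $V\ge c\ell^2$. The Lipschitz condition gives $F\ge f^2/2$, and the last assertion follows. □

The next lemma is the reason why linear decay is optimal. By reversibility, every forgetting curve is a mixture of exponentials, and a mixture cannot beat the best single exponential.

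For an interval of ages $J=[t,t')$, write $B(J)=B(-t)-B(-t')$.

**Lemma 2** *The function $\kappa$ is positive, continuous and decreasing, with $\kappa(0)=1$. For $t>0$,*
$$t\rho(t)^2\le\frac n{ev},\qquad t^2\rho(t)^2\le\frac{Cn\tau}{v},\qquad \frac d{dt}\,\frac1{\rho(t)^2}\ge\frac vn. \tag{8}$$
*In particular $t_\gamma\le M_\gamma$ and $t_\gamma^2\le C\tau M_{\rm opt}$. Moreover,*
$$E[(W(0)-\bar w)\,vB(J)]=v^2\int_J\kappa. \tag{9}$$

*Proof.* The diffusion (5) is reversible, so its semigroup on $L^2(\Pi)$ is $e^{-tA}$ with $A$ self-adjoint and nonnegative. The function $g(z)=z-\bar w$ lies in the domain of $A$, and $Ag=f$. By the spectral theorem, $\Gamma(t)=V\int e^{-\lambda t}\,d\nu(\lambda)$ for a probability measure $\nu$ on $[0,\infty)$.

Integration by parts gives $V\int\lambda\,d\nu=\int gf\,d\Pi=v^2/2$. Hence $d\tilde\nu=(2V/v^2)\lambda\,d\nu$ is a probability measure on $(0,\infty)$, and
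$$\kappa(t)=\int e^{-\lambda t}\,d\tilde\nu,\qquad \int\lambda^{-1}d\tilde\nu\le\frac{2V}{v^2}.$$
Jensen's inequality gives
$$t\rho(t)^2\le\frac{nvt}{V}\int e^{-2\lambda t}\,d\tilde\nu=\frac nv\int2\lambda t\,e^{-2\lambda t}\,d\nu\le\frac n{ev}. \tag{10}$$
The second bound in (8) follows from $t\kappa(t)\le2V/v^2$ and $V\le Cv^2\tau$. For the third, the Cauchy–Schwarz inequality gives $\kappa^2\le-2V\kappa'/v^2$. Therefore
$$(\rho^{-2})'=\frac{-2V\kappa'}{nv\kappa^3}\ge\frac v{n\kappa}\ge\frac vn .$$

Identity (9) is the usual fluctuation–dissipation relation. Indeed,
$$vB(J)=W(-t)-W(-t')+\int_Jf(W(-r))\,dr,$$
and $E[g(W(0))f(W(-r))]=-\Gamma'(r)$. So the left side of (9) equals $2\Gamma(t)-2\Gamma(t')$. □

**Lemma 3** *If $\tau\le M_{\rm opt}L^{-4}$, then $M=o_P(M_{\rm opt})$ and $t_\gamma=o(M_{\rm opt})$.*

*Proof.* The second assertion follows from lemma 2. For the first, we begin by finding a positive weight.

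Let $Y_k=x_0+\dots+x_{k-1}$, and let $K$ be the first time that $Y_k$ leaves $[-1/8,3\ell]$. Optional stopping gives $P(Y_K>3\ell)\ge c/\ell$. The weight $w'$ of $K$ steps ago has the stationary law and is independent of the stopped walk. By lemma 1, $P(w'\ge-3\ell)\ge1/2$. Since $G(z)\ge\min(z,0)$,
$$w\ge\min(Y_1,\dots,Y_K,\,Y_K+w').$$
Thus $P(w\ge-1/8)\ge c/\ell$.

With probability tending to one, the newest pattern contains at least $na/5$ disjoint pairs of active neurons. Just before it was learned, the weights of these pairs were independent and stationary. Since $\ell^2\le v^2M_{\rm opt}\le na$, one of them was at least $-1/8$ with probability tending to one. That weight is now at least $-1/8+(1-a)^2\ge1/8$.

Let $T=\lceil\tau L^3\rceil$, and let $\tilde w$ be the weights started from zero $T$ steps ago. By lemma 1(b), outside a negligible event, replacing $w$ by $\tilde w$ changes every weight and every $u_i^m$ by $o(1)$, uniformly. Condition on the patterns of age below $T$, and choose a pair with $\tilde w_{ik}\ge1/9$. For $m\ge T$,
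$$\tilde u_i^m-\tilde u_k^m=D^m-\tilde w_{ik}(s_i^m-s_k^m),\qquad D^m=\sum_{j\ne i,k}(\tilde w_{ij}-\tilde w_{kj})s_j^m .$$
Condition (3) fails if $D^m\le0$ with $i$ active and $k$ inactive. It also fails if $D^m>0$ with $k$ active and $i$ inactive. One of these two events occurs with probability $v$, independently for each $m\ge T$. Hence $M\le T+L/v=o(M_{\rm opt})$ with probability tending to one. □

In lemmas 4–7 we assume $\tau>M_{\rm opt}L^{-4}$. By (1) and lemma 1(c), for large $n$,
$$\ell\ge L^{15},\qquad V\asymp\ell^2,\qquad \sigma\asymp\ell\sqrt{nv}.$$

Let $I$ be a set of at most $k$ neurons, with $k$ fixed. Let $E_I$ denote expectation given the whole history of pattern components at these neurons. Under this conditioning, the histories of the other neurons remain i.i.d. For $i\in I$ and $j\notin I$, lemma 1(a) and Markov's inequality give, outside a negligible event,
$$E_I[w_{ij}^4;\ |w_{ij}|>\ell L^2]\le\ell^4e^{-cL^2}. \tag{11}$$

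We add a dummy index $0$ with $s_0^\mu=\sqrt v$ for all $\mu$. For fixed $j\notin I$ and $i\in I\cup\{0\}$, put $y_i(J)=\sum_{\mu\in J}s_i^\mu s_j^\mu$.

**Lemma 4** *Outside a negligible set of histories of $I$, for $i,i'\in I$,*
$$E_I[(w_{ij}-\bar w)(w_{i'j}-\bar w)]=V\{\delta_{ii'}+O(L^{-2})\}. \tag{12}$$
*Also, for $i\in I$, $i'\in I\cup\{0\}$ and all intervals $J\subset[0,3M_{\rm opt}]$,*
$$E_I[(w_{ij}-\bar w)\,y_{i'}(J)]=\delta_{ii'}v^2\int_J\kappa+O\big(\ell L^{-2}(\ell+v|J|^{1/2})\big). \tag{13}$$

*Proof.* Divide the most recent ages into $\lceil L^{11}\rceil$ blocks of length $b=\lceil\tau L^{-6}\rceil$. Their total length $T\sim\tau L^5$ exceeds $3M_{\rm opt}$. By Bernstein's inequality, outside a negligible event, every block satisfies
$$\Big|\sum_{\mu\in\text{block}}s_i^\mu s_{i'}^\mu-vb\,\delta_{ii'}\Big|\le L\sqrt{vb},\qquad i,i'\in I\cup\{0\}.$$
Fix such histories. We also require (11), and that the exceptional events of lemma 1(b) for the weights $w_{ij}$ be conditionally negligible. The pathwise bounds below hold outside conditionally negligible events.

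The vector $(y_i(\text{block}))_i$ is a sum of independent bounded centered vectors. The square root of its covariance matrix is $v\sqrt b\,\mathrm{Id}+O(L)$. By (Z), it can be coupled within $O(L^2)$ with $v\sqrt b$ times a standard normal vector. Do this independently for each block, and interpolate by independent Brownian bridges.

The accumulated error at block ends is $O(L^{13})$. Within a block, the walks and their Gaussian counterparts oscillate by $O(Lv\sqrt b)=O(\ell L^{-2})$, by the maximal form of Bernstein's inequality and the reflection principle. We obtain independent Brownian motions $B_i$ with
$$|y_i(J)-vB_i(J)|\le C\ell L^{-2}\quad\text{for all intervals }J\subset[0,T). \tag{14}$$

For $i\in I$, let $W_i$ solve (5) on $[-T,0]$, driven by $B_i$, from independent initial values of law $\Pi$. These are independent stationary diffusions, and they are independent of $B_0$. We claim that
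$$|w_{ij}-W_i(0)|\le C\ell L^{-2}. \tag{15}$$

Let $z_t$ solve (2) from $z_{-T}=W_i(-T)$. By lemma 1(c) we may assume $|z_{-T}|\le\ell L^2$ and $|f(z_{-T})|\le L$. The latter bound persists. Indeed, $f(z)\le L$ implies
$$f(G(z)+x)\le f(z+L-f(z))\le L,$$
and likewise from below. Put
$$D(t)=\int_{-T}^t\{f(z_{\lfloor r\rfloor})-f(W_i(r))\}\,dr .$$
By (14), $|z_{\lfloor t\rfloor}-W_i(t)+D(t)|\le\Delta$ for some $\Delta=C\ell L^{-2}$. Since $f$ is nondecreasing, $D'\le0$ where $D>\Delta$, and $D'\ge0$ where $D<-\Delta$. Hence $|D|\le\Delta$, and $|z_0-W_i(0)|\le2\Delta$. Lemma 1(b) now gives (15).

All the variables in (14) and (15) have conditional fourth moments $O(\ell^4L^{10})$. So both estimates also hold in conditional root mean square, for each $J$. Now (12) and (13) follow from the Cauchy–Schwarz inequality, independence and (9). □

We now split $u_i^m$ into signal and noise. Define $\kappa_i^m$ by
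$$E_{\{i\}}[w_{ij}s_j^m]=v\,s_i^m\kappa_i^m,\qquad j\ne i,$$
and put $S_i^m=nv|s_i^m|\kappa_i^m/\sigma$. Define $N_i^m$ by
$$u_i^m=\bar w\sum_{j=1}^ns_j^m+\sigma\{\operatorname{sgn}(s_i^m)S_i^m+N_i^m\}. \tag{16}$$
The first term does not depend on $i$, so it cancels in (3).

**Lemma 5** *Fix $0<\delta<1/4$ and let $H=\lceil\delta M_{\rm opt}\rceil$. Outside a negligible event, uniformly in $i$ and $m\le2M_{\rm opt}$,*
$$(1-o(1))|s_i^m|\rho(m+H)-C\le S_i^m\le(1+o(1))|s_i^m|\rho(m-H)+C .$$
*The upper bound is asserted for $m\ge H$, and $C$ may depend on $\delta$.*

*Proof.* Switching $s_j^m$ from inactive to active adds $s_i^m$ to one input of $w_{ij}$. Each later step multiplies the perturbation by a number in $[0,1]$. The conditional mean of the final perturbation is $s_i^m\kappa_i^m$, so $0\le\kappa_i^m\le1$.

If $\tau>LM_{\rm opt}$, then $S_i^m\le\rho(0)=O(1)$ and there is nothing more to prove. Assume $\tau\le LM_{\rm opt}$.

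Let $m<m'$ with $s_i^m=s_i^{m'}=s$. Let $w^{10}$ be the value of $w_{ij}$ when $j$ is set active at age $m$ and inactive at age $m'$. Let $w^{01}$ be the value for the reverse setting. A perturbation $s$ made at age $m'$ lies between $0$ and $s$ when age $m$ is reached. Hence $s(w^{10}-w^{01})\ge0$. Since
$$vs(\kappa_i^m-\kappa_i^{m'})=E_{\{i\}}[w_{ij}(s_j^m-s_j^{m'})]=vE_{\{i\}}[w^{10}-w^{01}],$$
we get $\kappa_i^m\ge\kappa_i^{m'}$. So $S_i^m$ is nonincreasing along the active ages of neuron $i$, and also along its inactive ages.

Let $J\subset[0,3M_{\rm opt}]$ consist of $H$ consecutive ages. Put $c_m=vs_i^m\kappa_i^m$ and $\eta=\ell v\sqrt{M_{\rm opt}}\,L^{-3/2}$. By (13),
$$\sum_{m\in J}s_i^mc_m=v^2\int_J\kappa+O(\eta),\qquad \sum_{m\in J}c_m=O(\eta/\sqrt v).$$
The indicators of being active and inactive are $s_i^m+a$ and $1-a-s_i^m$. Therefore
$$\sum_{\text{active }m\in J}|c_m|=v^2\int_J\kappa+O(\eta),\qquad \sum_{\text{inactive }m\in J}|c_m|=v^2\int_J\kappa+O(\eta/\sqrt v).$$

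Outside a negligible event, these sums have $(1+o(1))aH$ and $(1+o(1))(1-a)H$ terms. Also $S_i^m=n|c_m|/\sigma$ and $n\eta/(\sigma vH)=O(1/L)$. Thus the average of $S_i^m$ over either class of ages in $J$ is
$$(1+o(1))\,\frac{|s|}{H}\int_J\rho+O(1/L),$$
where $s$ is the value of $s_i^m$ on that class. Apply this to $J=[m,m+H)$ and $J=[m-H,m)$, and use the monotonicity of $S_i^m$ and of $\rho$. □

We call a pair $(i,m)$ a *site*, and $s_i^m$ its *label*.

**Lemma 6** *Fix $k$. For any $k$ distinct sites, the vector of their noises $N_i^m$ can be coupled with a standard normal vector, independent of their labels, so that the two differ by $O(1/L)$ outside a negligible event.*

*Proof.* Let $I$ be the set of neurons involved, and fix histories that satisfy (11) and (12). By (16) and lemma 1, outside a negligible event,
$$\sigma N_i^m=\sum_{j\notin I}\{(w_{ij}-\bar w)s_j^m-vs_i^m\kappa_i^m\}+O(\ell L^2).$$
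As $j$ varies, the summands form conditionally i.i.d. centered vectors in $\mathbb R^k$.

To find their covariance, take sites $(i,m)$ and $(i',m')$. Let $Q=(w_{ij}-\bar w)(w_{i'j}-\bar w)$, and let $Q^0$ be its value when $s_j^m$ is set inactive. This operation changes each weight by at most $1$. It changes nothing unless $s_j^m$ is active, an event of probability $a$ that is independent of the modified weights. Hence $E_I|Q-Q^0|=O(v\ell)$ by (12).

Since $Q^0$ does not involve $s_j^m$, we have $E_I[Q^0s_j^ms_j^{m'}]=\delta_{mm'}vE_IQ^0$. Centering contributes $O(v^2)$. By (12), the covariance matrix of one summand is therefore $vV\{\mathrm{Id}+O(L^{-2})\}$.

Truncate the weights at $\pm\ell L^2$ and center again. By (11), this changes the sum by $O(\ell)$ outside a negligible event, and it preserves the covariance estimate. By (Z), the sum divided by $\sigma$ is within $O(L^4/\sqrt{nv})$ of a Gaussian vector of covariance $\mathrm{Id}+O(L^{-2})$, outside a negligible event. That vector is within $O(1/L)$ of a standard normal vector $Z$, unless $|Z|>L$. The law of $Z$ does not depend on the histories, so $Z$ is independent of the labels. □

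An *opposite pair* of age $m$ consists of an active site $(i,m)$ and an inactive site $(i',m)$. Its *gap* is $N_{i'}^m-N_i^m$. By (16), condition (3) holds exactly when every opposite pair of age $m$ has gap less than $S_i^m+S_{i'}^m$.

**Lemma 7** *Let $\mathcal A$ be a deterministic set of ages with $|\mathcal A|\asymp M_{\rm opt}$.*

*(a) Let $r_m>0$ be deterministic, with $(12-o(1))L\le r_m^2\le CL$ uniformly on $\mathcal A$. Suppose that*
$$\Lambda=n^2v\sum_{m\in\mathcal A}\Phi(r_m/\sqrt2)\to\lambda<\infty .$$
*Then the probability that every opposite pair of each age $m\in\mathcal A$ has gap less than $r_m$ tends to $e^{-\lambda}$.*

*(b) Over the ages in $\mathcal A$, up to factors $1+o_P(1)$,*
$$\max\text{ gap}=\sqrt{12L},\qquad \max_{\rm active}(-N_i^m)=\sqrt{4L},\qquad \max_{\rm inactive}N_i^m=\sqrt{2(2+d)L}.$$

*Proof.* A shift of $O(1/L)$ at a level $O(\sqrt L)$ changes a normal tail by a factor $1+o(1)$, and such a tail is at least $n^{-C}$. By lemma 6, the probabilities below may thus be computed with independent normal noises.

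(a) Call an opposite pair a *violation* if its gap is at least $r_m$. Call a violation *balanced* if both $-N_i^m$ and $N_{i'}^m$ exceed $\sqrt{2.8L}$. In an unbalanced violation, $|N_i^m+N_{i'}^m|\ge c\sqrt L$. The sum and difference of two independent standard normal variables are independent, so the expected number of unbalanced violations is $o(1)$. For the same reason, a given triple $(m,i,i')$ is a balanced violation with probability $(1+o(1))v\Phi(r_m/\sqrt2)$.

Consider the $k$-th factorial moment of the number of balanced violations. Regard $k$ distinct triples as the edges of a graph on sites. Graphs with $k$ disjoint edges contribute $(1+o(1))\Lambda^k$.

Every other graph with consistent labels has a connected component with $p\ge3$ sites. These sites have the same age, and at least one is active. Summing over the positions of this component gives a factor at most
$$C|\mathcal A|\,a\,n^{p}\,n^{-1.4p}\le n^{1-0.4p+o(1)}=o(1).$$
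Components with one edge give factors $O(1)$, and there are finitely many shapes of graph. So the factorial moment tends to $\lambda^k$. The count is therefore asymptotically Poisson with mean $\lambda$.

(b) We have $n^2v|\mathcal A|=n^{3+o(1)}$. For each fixed $\lambda>0$, the constant level $r$ that gives $\Lambda=\lambda$ thus satisfies $r^2\sim12L$. Taking $\lambda$ small and large in (a) proves the first formula.

The expected numbers of active and inactive sites are $n^{2+o(1)}$ and $n^{2+d+o(1)}$. The union bound gives the upper estimates in the other two formulas. Exceedances at two distinct sites have joint probability $1+o(1)$ times the product of their probabilities, so Chebyshev's inequality gives the lower estimates. □

*Proof of theorems 2 and 3.* Lemma 2 gives $t_\gamma\le M_\gamma$. If $\tau\le M_{\rm opt}L^{-4}$, the three capacity formulas follow from lemma 3, because $M_{\rm com}$ and $M_{\rm mid}$ are at most $M$. Passing to subsequences, we may assume $\tau>M_{\rm opt}L^{-4}$.

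Take $\delta$ and $H$ as in lemma 5. By (8), the function $\gamma L/\rho^2$ has derivative at least $1/(eM_{\rm opt})$. Lemma 5 therefore gives a constant $\zeta=\zeta(\delta)>0$ such that, outside a negligible event,
$$S_i^m\ge(1+\zeta)|s_i^m|\sqrt{\gamma L}-C\qquad(0\le m\le t_\gamma-2H), \tag{17}$$
$$S_i^m\le(1-\zeta)|s_i^m|\sqrt{\gamma L}+C\qquad(t_\gamma+2H\le m\le t_\gamma+3H). \tag{18}$$
We apply lemma 7(b) to all ages up to $2M_{\rm opt}$, and to the ages in (18). The following conclusions hold with probability tending to one.

*Activity control.* Take $\gamma=12$. An opposite pair has $|s_i^m|+|s_{i'}^m|=1$. So (3) holds at all ages in (17), and fails at some age in (18).

*Common threshold.* Here $\bar w=0$ because $f$ is odd, and $\sqrt{\gamma L}=\sqrt{4L}+\sqrt{2(2+d)L}$. The deterministic threshold
$$h=(1+\zeta)\,\sigma\{(1-a)\sqrt{\gamma L}-\sqrt{4L}\}$$
recalls all ages in (17). Among the ages in (18), the smallest input to an active site is below the largest input to an inactive site. So no common threshold recalls them all.

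*Midpoint threshold.* For linear decay, $\bar w=0$ and $\kappa_i^m=(1-\varepsilon)^m$. Hence
$$S_i^m=|s_i^m|\,r_m,\qquad r_m^2=\frac{2\varepsilon n}{v}(1-\varepsilon)^{2m}. \tag{19}$$
An active site is wrong when $-N_i^m>r_m/2$, and an inactive site is wrong when $N_i^m\ge r_m/2$. With $\sqrt{\gamma L}=2\sqrt{2(2+d)L}$, all ages in (17) are recalled and some age in (18) is not.

In each case the capacity is within $3H+1$ of $t_\gamma$. Since $\delta$ is arbitrary, the capacity formulas follow. The last sentence of theorem 3 follows from (6) and $t_\gamma\le M_\gamma$.

It remains to treat the case $t=t_{12}\sim M_{\rm opt}$ in theorem 2. Put $z=2\lambda t$ and $q=V/(v^2t)$, in the notation of the proof of lemma 2. By (10), $\int ze^{1-z}d\nu\to1$, so $z\to1$ in $\nu$-probability. Hence
$$\kappa(t)=q\int ze^{-z/2}d\nu\sim qe^{-1/2}.$$
Since $t/M_{\rm opt}=e\kappa(t)^2/q$, we get $q\to1$. Now $\int z\,d\nu=1/q\to1$, and so $\int|z-1|\,d\nu\to0$.

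Let $X=g/\sqrt V$, and let $\varphi$ be smooth with compact support. Integration by parts and the Cauchy–Schwarz inequality give
$$\begin{aligned}\big|q^{-1}E\varphi'(X)-EX\varphi(X)\big|&=|\langle(2tA-1)X,\varphi(X)\rangle|\\&\le\Big(\int|z-1|\,d\nu\Big)^{1/2}\big(E\varphi(X)^2+q^{-1}E\varphi'(X)^2\big)^{1/2},\end{aligned}$$
where we used $|2tA-1|\le2tA+1$. The right side tends to zero. The laws of $X$ are tight, and every limit satisfies Stein's identity $E\varphi'(X)=EX\varphi(X)$. So $X$ is asymptotically standard normal, and $V\sim v^2M_{\rm opt}$.

Finally, for a penalty $U$ and $D=v\sqrt{M_{\rm opt}}$, with $U(0)=0$,
$$F(Dz)/v^2=\min_y\{U(Dy)/v^2+M_{\rm opt}(z-y)^2/2\}.$$
Since $M_{\rm opt}\to\infty$, every nondegenerate limit of $W(0)/D$ for $U=\alpha|w|^p$ has density proportional to $e^{-c|z|^p}$. Zero-order decay is the case $p=1$. For clipping, every such limit is uniform. Unless $p=2$, these laws are not normal, so no subsequence has $t_{12}/M_{\rm opt}\to1$. □

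*Proof of theorem 1.* Part (ii) is contained in theorem 2. Part (i) follows from theorem 2 and (6), because $(1+\log\theta)_+/\theta\to1$ exactly when $\theta\to1$. □

We finish with the higher order terms. They also show how accurately the rate must be tuned.

**Theorem 4** *Consider linear decay, and let*
$$R=12\log n-10\log\log n-4\log(72e\sqrt{3\pi}),\qquad \hat M=\frac{n}{e\,a(1-a)R}.$$
*If $\sqrt{\log n}\,(2\varepsilon\hat M-1)\to y\in\mathbb R$, then for every real $x$,*
$$P\Big(M\ge\hat M\Big(1+\frac{x}{3\log n}\Big)\Big)\to\exp\big(-e^{\,x+3y^2/2}\big).$$
*If $\sqrt{\log n}\,|2\varepsilon\hat M-1|\to\infty$, this probability tends to $0$.*

*Proof.* Put $\theta=2\varepsilon\hat M$. By theorem 2 and (6), the probability tends to zero along any subsequence on which $\theta$ stays away from $1$. So assume $\theta\to1$. Then $\tau=1/\varepsilon\asymp M_{\rm opt}$, and lemma 7 applies.

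Let $r_m$ be as in (19). For an integer $K$, the event $M\ge K$ is exactly the event of lemma 7(a) with $\mathcal A=\{0,\dots,K-1\}$. Suppose that $r_K^2\sim12L$. We have $r_{K-j}^2\ge r_K^2(1+2\varepsilon j)$, and the difference of the two sides is $o(1)$ when $j=O(1/(\varepsilon L))$. Also $\Phi(r/\sqrt2)\sim e^{-r^2/4}/(r\sqrt\pi)$. Summing the geometric series and using $\varepsilon\sim6evL/n$, we get
$$\Lambda\sim n^2v\,\frac{e^{-r_K^2/4}}{r_K\sqrt\pi}\,\frac{2}{\varepsilon r_K^2}\sim\frac{n^3e^{-r_K^2/4}}{72e\sqrt{3\pi}\,L^{5/2}}=e^{(R-r_K^2)/4}. \tag{20}$$

For $K=\lceil\hat M(1+x/(3L))\rceil$,
$$r_K^2=R\,\theta e^{1-\theta}e^{-\theta x/(3L)}(1+O(\varepsilon))=R-4x-(6+o(1))L(\theta-1)^2+o(1).$$
In the first case of the theorem, $\Lambda\to e^{x+3y^2/2}$, and lemma 7(a) gives the limit.

In the second case, $R-r_K^2\to\infty$. Successive values of $r_m^2$ differ by $O(\varepsilon L)=o(1)$. For any fixed $\lambda>0$ we can thus choose $K'<K$ with $r_{K'}^2=R-4\log\lambda+o(1)$. By (20) and lemma 7(a), $P(M\ge K)\le P(M\ge K')\to e^{-\lambda}$. Let $\lambda\to\infty$. □

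## 6 Conclusion

We determined the optimal decay rate and capacity of covariance learning, with the limit distribution of the capacity. We also proved that linear decay is optimal among all decay laws of the form (2).

This optimality was anticipated by the simulations of Miyata et al. [13]. For an information measure, van Rossum et al. [15] found soft bounds, which forget exponentially, better than hard bounds, and suggested that they are optimal. The description of a bounded weight by the spectrum of a Markov chain goes back to [5][7]. Lepre [9] recently developed it under Gaussian and replica-symmetric assumptions. Lahiri and Ganguli [8] bound the memory curves of Markov synapses in terms of the number of states. Poisson approximation of the number of errors appears in [11]. Barnfield et al. [3] bound errors by pairs of competing outputs, for winner-take-all retrieval of Gaussian items without decay.

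Our results are asymptotic. The exponent in (1) has not been optimized, and the case $a\asymp(\log n)/n$ remains open. The upper bound concerns rules of the form (2). It does not cover other learning increments, or synapses with several internal variables such as those of [4]. Finding the best constant for a given number of such variables is a natural next problem.

## References

[1] S. Akaho: Optimal decay rate of connection weights in covariance learning. Technical Report TR-92-37, Electrotechnical Laboratory, 1992.

[2] S. Amari: Characteristics of sparsely encoded associative memory. *Neural Networks*, Vol. 2, pp. 451–457, 1989.

[3] N. Barnfield, J. Kim, E. Nichani, J.D. Lee, and Y.M. Lu: Sharp capacity thresholds in linear associative memory: From top-1 retrieval to tail-average learning. arXiv:2605.05189, 2026.

[4] M.K. Benna and S. Fusi: Computational principles of synaptic memory consolidation. *Nature Neuroscience*, Vol. 19, pp. 1697–1706, 2016.

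[5] B. Derrida and J.P. Nadal: Learning and forgetting on asymmetric, diluted neural networks. *J. Stat. Phys.*, Vol. 49, pp. 993–1009, 1987.

[6] V. Gripon, J. Heusel, M. Löwe, and F. Vermet: A comparative study of sparse associative memories. *J. Stat. Phys.*, Vol. 164, pp. 105–129, 2016.

[7] J.L. van Hemmen, G. Keller, and R. Kühn: Forgetful memories. *Europhys. Lett.*, Vol. 5, pp. 663–668, 1988.

[8] S. Lahiri and S. Ganguli: A memory frontier for complex synapses. *Advances in Neural Information Processing Systems*, Vol. 26, 2013.

[9] A. Lepre: Thermodynamics of forgetting in a bounded Hopfield network. arXiv:2611.08258, 2026.

[10] C.S. Leung and L.W. Chan: The behavior of forgetting learning in bidirectional associative memory. *Neural Computation*, Vol. 9, pp. 385–401, 1997.

[11] R.J. McEliece, E.C. Posner, E.R. Rodemich, and S.S. Venkatesh: The capacity of the Hopfield associative memory. *IEEE Trans. Inform. Theory*, Vol. 33, pp. 461–482, 1987.

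[12] M. Mézard, J.P. Nadal, and G. Toulouse: Solvable models of working memories. *J. Physique*, Vol. 47, pp. 1457–1462, 1986.

[13] R. Miyata, T. Aonishi, J. Tsuzurugi, and K. Kurata: Properties of associative memory model with the β-th-order synaptic decay. *Information and Media Technologies*, Vol. 9, pp. 67–72, 2014.

[14] G. Parisi: A memory which forgets. *J. Phys. A*, Vol. 19, pp. L617–L620, 1986.

[15] M.C.W. van Rossum, M. Shippi, and A.B. Barrett: Soft-bound synaptic plasticity increases storage capacity. *PLoS Comput. Biol.*, Vol. 8, e1002836, 2012.

[16] A.Yu. Zaitsev: On the Gaussian approximation of convolutions under multidimensional analogues of S.N. Bernstein's inequality conditions. *Probab. Theory Related Fields*, Vol. 74, pp. 535–566, 1987.
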